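# Random Latent Tree Models: Robust Separation and Optimal Approximation at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Jaini, Poupart and Yu gave exponential lower bounds on the size of a *shallow* sum-product network (SPN) that represents a generic latent tree model *exactly*. We remove both restrictions. For every latent tree model we prove a size lower bound that applies to SPNs of any depth and to total variation errors close to one. For hidden Markov trees whose tables are random and have entries bounded away from zero, we match this bound on every tree, up to polylogarithmic factors in the exponent. For a length-$d$ hidden Markov model with $r$ states and independent uniformly random transition matrices, the smallest approximating SPN of fixed depth $\Delta$ has size $\exp(\tilde\Theta(d^{\eta}))$, where
$$\eta=\frac{a}{(1+a)^\Delta-1},\qquad a=\frac{2}{(r-1)^2}.$$
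With two states, the exponents are $1,\frac14,\frac1{13},\frac1{40},\dots$, whereas divide and conquer gives $1,\frac12,\frac13,\frac14,\dots$.

## 1 Introduction

Latent tree models (LTM), including hidden Markov models (HMM) and tensorial mixture models (TMM), encode large mixtures with few parameters. Jaini, Poupart and Yu [7] placed these models inside the class of sum-product networks (SPN) and studied the cost of flattening them. Their main separation result [7, Theorem 4.3] bounds the tensor rank from below when the conditional probability tables (CPT) are drawn from a continuous distribution. For an HMM with $r$ states and $d$ observations, the bound is $r^{\lfloor d/2\rfloor}$.

A rank bound of this kind leaves two possibilities open. A small shallow network might approximate the model very well, a concern raised in [7, Appendix E]. A small network with two or three product layers might also do so.

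Our first contribution is a lower bound that addresses both possibilities, on any tree and for any CPTs. For random CPTs, it shows that the rank stays exponential at $\ell_1$ error close to one. On trees of bounded degree, it shows that every fixed depth requires size $\exp(d^{\Omega(1)})$.

Our second contribution is a matching construction for hidden Markov trees of arbitrary shape. Random CPTs contain weak dependencies, and an SPN can exploit them by cutting the tree at different places in different mixture components.

Our third contribution evaluates these bounds for random HMMs, which gives the exponents in the abstract.

The setting is fixed in §2. Lower bounds are stated in §3 and matching upper bounds in §4, and §5 concludes. Appendix A contains all proofs.

## 2 Latent Trees and Sum-Product Networks

As in [7, §5], we identify a homogeneous mixture with its density tensor and measure errors between tensors. The tensor is a distribution $P$ of finite-valued variables $X_1,\dots,X_d$, where $d\ge2$. Total variation distance is $\frac12\|P-Q\|_1$. Singular values are written $\sigma_1\ge\sigma_2\ge\cdots$, and square roots of vectors and matrices are taken entrywise.

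**Latent tree models** An LTM is a rooted tree with the $X_i$ at its leaves and hidden variables at its internal nodes. The CPT of a node is a stochastic matrix with one row for each value of its parent. The root has a single row. In a *random LTM*, hidden variables take $r\ge2$ values, observed variables take $k\ge r$ values, and the CPTs are independent with uniformly bounded densities.

**Sum-product networks** Our SPNs are complete and decomposable. They have nonnegative weights and arbitrary univariate distributions at the leaves. Nodes may be shared, and self-similarity is not required. By rescaling from the bottom up, we may assume that every node computes a distribution. We also assume that product nodes have at least two children.

The *size* is the number of product nodes. The *depth* is the largest number of product nodes on a path, so shallow SPNs have depth one. Let $S_{\Delta,\epsilon}$ be the least size of an SPN of depth at most $\Delta$ within total variation distance $\epsilon$ of $P$.

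**Constants** Implicit constants, including those in $\operatorname{polylog}d=(\log d)^{O(1)}$, may depend on the numbers of states and on the stated bounds on densities, matrices and degrees. They do not otherwise depend on the tree or on $\Delta$. The notation $\tilde\Theta$ hides polylogarithmic factors.

## 3 Robust Depth Separation

A *link* $\pi$ is a connected subtree of the LTM whose observed variables are divided into two nonempty groups $Y$ and $Z$. If its top node has distribution $\mu$, the other CPTs of the link determine a joint probability matrix $N_\mu$ of $(Y,Z)$. The *strength* of the link is
$$c(\pi)=\min_\mu\ -2\log\sigma_1\big(\sqrt{N_\mu}\big)\ \ge0,$$
where $\mu$ ranges over the convex hull of the rows of the top node's CPT. For example, a path that copies a uniform $r$-valued variable to two leaves has strength $\log r$.

A *partition tree* recursively divides $\{X_1,\dots,X_d\}$ into two or more parts until singletons remain. A link is *split* at a node $S$ of this tree if $Y\cup Z\subseteq S$ and no child of $S$ meets both $Y$ and $Z$. The *load* of $S$ is the largest total strength of vertex-disjoint links split at $S$. Define
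$$\Phi_\Delta=\min_{\text{partition trees of depth}\le\Delta}\ \ \max_S\ \operatorname{load}(S).$$

**Theorem 3.1.** *For every LTM, every $\Delta\ge1$ and every $0\le\epsilon<1$,*
$$S_{\Delta,\epsilon}\ \ge\ (1-\epsilon)^2e^{\Phi_\Delta}.$$
*Moreover, every real tensor within $\ell_1$ distance $\epsilon$ of $P$ has rank at least $(1-\epsilon)e^{\Phi_1/2}/\sqrt2$.*

**Corollary 3.2.** *Suppose a random LTM has $n$ hidden nodes, each with at least two children. With probability $1-e^{-\Omega(n)}$, for all $\epsilon<1$, every real tensor within $\ell_1$ distance $\epsilon$ of $P$ has rank at least $(1-\epsilon)e^{\Omega(n)}$.*

The order of the exponent is optimal, since conditioning on all hidden variables gives rank at most $r^n$. So is the range of $\epsilon$, since the zero tensor is at distance one. An almost sure version is impossible: with positive probability, uniformly random CPTs all have nearly identical rows, and then $P$ is nearly a product.

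For deeper networks, put
$$\eta_\Delta(a)=\frac{a}{(1+a)^\Delta-1}.$$

**Theorem 3.3.** *Suppose a random LTM has bounded degree and every hidden node has at least two children. There is a constant $a>0$ such that, with probability $1-O(1/\log d)$, for all $\Delta$,*
$$\Phi_\Delta\ \ge\ d^{\eta_\Delta(a)}/\operatorname{polylog}d.$$

In particular, approximating a random TMM to constant error requires size $\exp(d^{\Omega(1)})$ at every fixed depth.

Generic rank bounds were proved in [6] for balanced trees, in [9] for tensor trains, and in [3] for tensor networks on arbitrary binary trees. Like [7, Theorem 4.3], they rely on a nonzero minor and give no explicit approximation error. The approximation lower bounds of [12] concern specially constructed distributions, and the exponential separation in [11] concerns deterministic circuits. Theorem D.2 of [7] concerns tensors with independent Gaussian entries, which do not come from small models.

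For a fixed $\mu$, our strength is the doubly minimized Rényi mutual information of order $1/2$, which is additive over independent pairs [10]. Lemma A.1 extends the required inequality to the dependent links of a tree. Information-theoretic bounds on approximate nonnegative matrix rank appear in [2], and the use of parse trees for monotone lower bounds goes back to [8].

We note that the non-sibling condition in [7, Theorem 4.3] is not sufficient as printed. If a root with $r$ states has $d$ hidden children, each with one observed child, then no two leaves are siblings, but the rank is at most $r$. This is why we require vertex-disjoint links. The bound of [7] for HMMs is unaffected.

## 4 Optimal Approximate Representation

**Hidden Markov trees** Let $G$ be a rooted tree on $d$ nodes. Each node $u$ carries a hidden variable $H_u$ with $r\ge2$ values and one observed child $X_u$. An HMM is the case where $G$ is a path rooted at one end.

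Fix a small constant $\kappa\le1/2$. The emission matrices $E_u$ are fixed and satisfy $\sigma_r(E_u)\ge\kappa$. The choice $E_u=I$ gives the tensor representation in [7, Eq. (2)]. The root distribution is fixed and has entries at least $\kappa$.

In a *random hidden Markov tree*, the transition matrices $A_e$ are i.i.d. Their density is bounded above, and it is bounded away from zero near some matrix with identical rows and entries greater than $\kappa$. The uniform distribution on stochastic matrices is an example. Throughout this section,
$$a=2/(r-1)^2.$$

**Cutting schedules** Give the edges of $G$ weights $w_e\ge0$. A *schedule* deletes all edges in $\Delta$ rounds. In each round, a current component $K$ is charged
$$\sum_{u\in K}\min\Big\{1,\ \sum_{e}w_e\Big\},\tag{1}$$
where the inner sum runs over the edges from $u$ to its children that are deleted in this round. Let $\operatorname{cut}_\Delta(w)$ be the minimum, over schedules, of the largest charge. Define
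$$\omega_\Delta(G)=\text{the median of }\operatorname{cut}_\Delta\big((\xi_e^{\,a})_e\big),$$
where the $\xi_e$ are independent standard exponential variables. This number depends only on $G$, $\Delta$ and $r$.

**Theorem 4.1.** *Let $G$ be any rooted tree and let $1\le\Delta\le\log d$. For a random hidden Markov tree on $G$, with probability $1-O(d^{-2})$,*
$$\log S_{\Delta,1/d}\ \le\ (1+\omega_\Delta(G))\operatorname{polylog}d.$$
*If the transition matrices have all entries at least $\kappa$ almost surely, then with probability $1-O(1/\log d)$, for all $\epsilon<1$,*
$$\log S_{\Delta,\epsilon}\ \ge\ \frac{\omega_\Delta(G)}{\operatorname{polylog}d}-2\log\frac1{1-\epsilon}.$$

Thus one parameter governs the size for all errors between $1/d$ and $1-1/d$. For HMMs we can evaluate it, and we can also drop the condition on the entries.

**Theorem 4.2.** *For a random HMM, with probability $1-O(1/\log d)$, for all $1\le\Delta\le\log d$ and $1/d\le\epsilon\le1-1/d$,*
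$$\frac{d^{\eta_\Delta(a)}}{\operatorname{polylog}d}-2\log d\ \le\ \log S_{\Delta,\epsilon}\ \le\ d^{\eta_\Delta(a)}\operatorname{polylog}d.$$
*The lower bound holds for a random hidden Markov tree on any $G$ of bounded degree.*

**Corollary 4.3.** *Let $G$ be a complete binary tree, and assume the condition on the entries in Theorem 4.1. For fixed $\Delta$ and $\epsilon\in(0,1)$, with probability $1-o(1)$, we have $\log S_{\Delta,\epsilon}=\tilde\Theta(d^{1/\Delta})$.*

Paths and balanced trees therefore have the same exponent at depth one and different exponents at every greater depth. Theorem 4.2 also shows that, for any sufficiently large constant $C$, the least depth at which a random HMM has approximations of size $\exp(\log^Cd)$ is
$$(1+o(1))\,\frac{\log\log d}{\log(1+a)}.$$

The closest earlier results concern exact computation. Iterated multiplication of $d$ matrices of constant size has exponent $1/\Delta$ in the set-multilinear and multilinear models [13; 5]. Bhargav et al. [1] characterize the monotone bounded-depth complexity of homomorphism polynomials by a bounded-depth treewidth. Our $\omega_\Delta$ plays a similar role for approximation, where the strengths of the edges matter.

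The construction uses two classical devices: splitting a rank-one part off a transition matrix [14], and sparsifying a mixture by sampling [15]. We combine them with several schedules that use disjoint sets of weak edges.

## 5 Conclusion

The generic separation between latent trees and shallow mixtures survives errors close to one and extends to every fixed depth. For random hidden Markov trees, the resulting bounds are tight up to polylogarithmic factors in the exponent. For trees such as TMMs, where hidden nodes can be far from all observations, we prove only lower bounds when $\Delta\ge2$, and the exact exponents remain open.

## References

[1] C. S. Bhargav, S. Chen, R. Curticapean, P. Dwivedi. Monotone bounded-depth complexity of homomorphism polynomials. arXiv:2505.22894, 2025.

[2] G. Braun, R. Jain, T. Lee, S. Pokutta. Information-theoretic approximations of the nonnegative rank. *Computational Complexity*, 2017.

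[3] W. Buczyńska. The Hackbusch conjecture on tensor formats, part two. arXiv:1802.00222, 2018.

[4] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

[5] S. Chillara, N. Limaye, S. Srinivasan. Small-depth multilinear formula lower bounds for iterated matrix multiplication with applications. *SIAM J. Comput.*, 2019.

[6] N. Cohen, O. Sharir, A. Shashua. On the expressive power of deep learning: a tensor analysis. *COLT*, 2016.

[7] P. Jaini, P. Poupart, Y. Yu. Deep homogeneous mixture models: representation, separation, and approximation. *NeurIPS*, 2018.

[8] M. Jerrum, M. Snir. Some exact complexity results for straight-line computations over semirings. *J. ACM*, 1982.

[9] V. Khrulkov, A. Novikov, I. Oseledets. Expressive power of recurrent neural networks. *ICLR*, 2018.

[10] A. Lapidoth, C. Pfister. Two measures of dependence. arXiv:1607.02330.

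[11] J. Leland, Y. Choi. On the hardness of approximating distributions with probabilistic circuits. arXiv:2506.01281, 2025.

[12] J. Martens, V. Medabalimi. On the expressive efficiency of sum product networks. arXiv:1411.7717, 2014.

[13] N. Nisan, A. Wigderson. Lower bounds on arithmetic circuits via partial derivatives. *Computational Complexity*, 1997.

[14] E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1978.

[15] A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

## A Proofs

### A.1 The general lower bound

**Lemma A.1.** *Let $Q$ be a distribution under which certain disjoint blocks of variables are mutually independent. Let $\pi_1,\dots,\pi_m$ be vertex-disjoint links whose observed variables lie in these blocks, and suppose no block meets both groups of any one link. Then*
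$$\sum_x\sqrt{P(x)Q(x)}\le\exp\Big(-\tfrac12\sum_ic(\pi_i)\Big).$$

*Proof.* Order the links by nondecreasing depth of their top nodes. No earlier link contains a descendant of the top of $\pi_i$, since by connectedness it would then contain that top.

Condition on the observed variables of the earlier links. Under $P$, the law of the top of $\pi_i$ is a mixture $\mu$ of the rows of its CPT, and $(Y_i,Z_i)$ has law $N_\mu$. Under $Q$, the blocks remain independent, so $(Y_i,Z_i)$ has a product law $q\otimes q'$. These conditional laws satisfy
$$\sum_{y,z}\sqrt{q(y)N_\mu(y,z)q'(z)}\le\sigma_1\big(\sqrt{N_\mu}\big)\le e^{-c(\pi_i)/2}.$$
By Cauchy–Schwarz, marginalizing to the observed variables of the links can only increase $\sum\sqrt{PQ}$. Now sum out $\pi_m,\dots,\pi_1$ in turn. ∎

*Proof of Theorem 3.1.* Let an SPN of size $s$ and depth at most $\Delta$ compute $Q$, within distance $\epsilon$ of $P$. Sample from it depth first, choosing one child at each sum node and visiting all children of each product node. The scopes of the visited product nodes, together with the singletons, form a partition tree of depth at most $\Delta$. So some visited product node has load at least $\Phi_\Delta$.

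Let $V$ be the first such node. The load of a product node $v$ depends only on the scopes of its children, so the event $V=v$ is decided before any choice below $v$ is made. Hence these scopes are independent under $Q_v=Q(\cdot\mid V=v)$. With $\lambda_v=\Pr(V=v)$, Lemma A.1 gives
$$1-\epsilon\le\sum_x\min(P,Q)\le\sum_x\sqrt{PQ}\le\sum_v\sqrt{\lambda_v}\sum_x\sqrt{PQ_v}\le\sqrt s\,e^{-\Phi_\Delta/2}.$$

For the rank bound, take disjoint links of total strength $\Phi_1$. Matricize with all their $Y$-variables indexing rows and all other variables indexing columns. Let $M$ be the matricized approximating tensor and $R$ its matrix rank, which is at most the tensor rank.

By Auerbach's lemma, the column space of $M$ with the $\ell_1$ norm has a basis of unit vectors $p_i$ whose coordinate functionals have norm one. Thus $M=\sum_{i\le R}p_iq_i^\top$ with $\|q_i\|_1\le\|M\|_1\le2$. Applying Lemma A.1 to each normalized $|p_i|\otimes|q_i|$ gives
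$$1-\epsilon\le\sum\min(P,|M|)\le\sum_{i\le R}\sum\sqrt{P\cdot(|p_i|\otimes|q_i|)}\le R\sqrt2\,e^{-\Phi_1/2}.\qquad∎$$

### A.2 Random latent trees

**Lemma A.2.** *Let $N$ be a joint probability matrix with column sums $n(z)$, with zero columns removed. Then*
$$-2\log\sigma_1(\sqrt N)\ \ge\ \tfrac14\sigma_2\big(N\operatorname{diag}(n)^{-1/2}\big)^2\ \ge\ \tfrac14\sigma_2(N)^2.$$

*Proof.* Let $F=\sqrt N$, and let $F_1=uu^\top F$ be its best rank-one approximation. Since $\|F\|_F=1$, we have $\|F-F_1\|_F^2=1-\sigma_1(F)^2\le-2\log\sigma_1(F)$.

The entries in column $z$ of both $F$ and $F_1$ have absolute value at most $\sqrt{n(z)}$. The entrywise square $N_1$ of $F_1$ has rank one, and $N-N_1$ is the entrywise product of $F-F_1$ and $F+F_1$. Hence
$$\|(N-N_1)\operatorname{diag}(n)^{-1/2}\|_F\le2\|F-F_1\|_F,$$
which proves the first inequality. The second holds because $n(z)\le1$. ∎

In a random LTM, let $y_v\le1$ be the smaller of the least entry and the least singular value of the CPT of $v$. For a path $\pi$ between two leaves, $N_\mu=M_Y^\top\operatorname{diag}(\mu)M_Z$, where $M_Y$ and $M_Z$ are the products of the CPTs along its two branches. Lemma A.2 gives
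$$c(\pi)\ge\tfrac14\prod_{v\in\pi}y_v^2.\tag{2}$$
On a convex body, a nonzero polynomial of degree at most $r$ has absolute value at most $x$ on a set of volume $O(x^{1/r})$ [4]. Apply this to each entry and, for a nonroot CPT, to one $r\times r$ minor. It follows that $\Pr(y_v\le x)=O(x^{1/r})$. In particular, $\mathbb E\,y_v^{-\theta}\to1$ as $\theta\to0$, uniformly in $v$.

*Proof of Corollary 3.2.* Let $n_0,n_1,n_2$ count the hidden nodes with zero, one, and at least two hidden children. Then $n_2\le n_0$. Each node of the first kind gives a link between two of its leaves.

Each node of the second kind has an observed child, and these nodes form at most $n_0+n_2$ chains. Pairing consecutive nodes in each chain gives $p$ more links, with $n_1\le2p+n_0+n_2$. In total we have $n_0+p\ge n/4$ disjoint links, each with at most four nodes.

Their strengths are independent. By (2), each exceeds a positive constant with probability at least $1/2$. A Chernoff bound gives $\Phi_1=\Omega(n)$ with the stated probability, and Theorem 3.1 applies. ∎

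**Lemma A.3.** *Suppose $d-1$ links have two observed variables each, and these pairs form a spanning tree on $X_1,\dots,X_d$. If every node of the LTM lies in at most $B$ of the links and $\sum_\pi c(\pi)^{-1/a}\le\Lambda d$ for some $a>0$, then for all $\Delta$,*
$$\Phi_\Delta\ge\frac{d^{\eta_\Delta(a)}}{2^{2+a}B\Lambda^a}.$$

*Proof.* Color the links greedily in order of the depth of their tops. An earlier link that meets the current one contains its top, so $B$ colors suffice to make each color class vertex-disjoint. Hence, at any node of an optimal partition tree, the given links that are split there have total strength at most $B\Phi_\Delta$.

Let $n_j-1$ be the number of these links split at nodes of depth less than $j$. Then $n_0=1$, $n_\Delta=d$, and $n_j\ge2$ for $j\ge1$. Since the pairs form a spanning tree, the partition tree truncated at depth $j-1$ has at most $n_{j-1}$ leaves, and so at most $2n_{j-1}$ nodes. Hölder's inequality over the links split at these nodes gives
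$$(n_j/2)^{1+a}\le\Big(\sum c(\pi)\Big)\Big(\sum c(\pi)^{-1/a}\Big)^a\le2n_{j-1}B\Phi_\Delta(\Lambda d)^a.$$
Equivalently, $d/n_{j-1}\le\Gamma\,(d/n_j)^{1+a}$ with $\Gamma=2^{2+a}B\Lambda^a\Phi_\Delta$. Iterating yields
$$d\le\Gamma^{1+(1+a)+\dots+(1+a)^{\Delta-1}}=\Gamma^{1/\eta_\Delta(a)}.\qquad∎$$

*Proof of Theorem 3.3.* Let $\rho(v)\le\log_2d$ be the distance from $v$ to a nearest leaf below it. There are at most $2d$ nodes, and a node with $\rho\ge j\ge1$ has at least two children with $\rho\ge j-1$. So at most $2^{1-j}d$ nodes have $\rho\ge j$.

At each hidden node, choose a preferred child minimizing $\rho$. Let $\lambda(v)$ be the leaf reached from $v$ through preferred children. For each non-preferred child $v$ of a node $u$, take the path from $\lambda(v)$ to $\lambda(u)$ as a link. It has at most $2\rho(v)+3$ nodes.

By induction from the leaves, these pairs form a spanning tree. Each node lies on one maximal path of preferred edges. That path has length $O(\log d)$, so it meets $O(\log d)$ links.

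Choose $a$ so large that $\mathbb E\,y_v^{-2/a}\le1.1$ for all $v$. By (2),
$$\mathbb E\sum_\pi c(\pi)^{-1/a}\le4^{1/a}\sum_{j\ge0}2^{1-j}d\,(1.1)^{2j+3}=O(d).$$
Markov's inequality and Lemma A.3 with $\Lambda=\log d$ finish the proof. ∎

### A.3 Hidden Markov trees

From now on $a=2/(r-1)^2$, and $\xi^a$ denotes $(\xi_e^a)_e$. The function $\operatorname{cut}_\Delta$ is monotone and is unchanged when the weights are truncated at one. It also satisfies $\operatorname{cut}_\Delta(tw)\le t\operatorname{cut}_\Delta(w)$ for $t\ge1$.

**Lemma A.4.** *Write $\omega=\omega_\Delta(G)$. For every integer $t\ge1$,*
$$\Pr\big(\operatorname{cut}_\Delta(\xi^a)>t^a\omega\big)\le2^{-t},\qquad\Pr\big(\operatorname{cut}_\Delta(\xi^a)<t^{-a}\omega\big)\le1/t.$$

*Proof.* Realize $\xi$ as $t$ times the entrywise minimum of $t$ independent copies $\xi_{(i)}$. Then $\operatorname{cut}_\Delta(\xi^a)\le t^a\min_i\operatorname{cut}_\Delta(\xi_{(i)}^a)$, which proves the first bound. If $p$ is the second probability, the same inequality gives
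$$1-(1-p)^t\le\Pr(\operatorname{cut}_\Delta(\xi^a)<\omega)\le\tfrac12,$$
so $p\le1/t$. ∎

Define
$$w_e=\sum_h\|A_e(h,\cdot)-A_e(1,\cdot)\|_2^2.$$
The row differences have $(r-1)^2=2/a$ free coordinates. Hence there are constants $C_1$ and $0<c_1\le1$ such that, for $x\le1$,
$$\Pr(w_e\le x)\le C_1x^{1/a},\qquad\Pr(w_e\le x\text{ and }A_e\ge\kappa)\ge c_1x^{1/a},\tag{3}$$
where $A_e\ge\kappa$ is meant entrywise.

*Proof of the lower bound in Theorem 4.1.* Take a node $u$ and a nonempty set $V$ of its children. Consider the link with top $H_u$, $Y=\{X_u\}$ and $Z=\{X_v:v\in V\}$. We claim that its strength is
$$\Omega\Big(\min\Big\{1,\sum_{v\in V}w_{uv}\Big\}\Big).\tag{4}$$

Here $N_\mu=E_u^\top\operatorname{diag}(\mu)J$, where $\mu\ge\kappa$ and $J$ has rows $J_h=\bigotimes_{v\in V}(A_{uv}E_v)(h,\cdot)$. Its column sums are $n=\mu^\top J$. By Lemma A.2, it suffices to bound $\sigma_2(J\operatorname{diag}(n)^{-1/2})^2$ from below.

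Acting on row vectors, $J\operatorname{diag}(n)^{-1/2}$ sends $\mu$ to the unit vector $\sqrt n$. With $\mathbf e_h$ the $h$-th basis vector, it sends $\mathbf e_h-\mu$ to $(J_h-n)/\sqrt n$. This vector is orthogonal to $\sqrt n$ and has norm $D_h\ge\|\sqrt{J_h}-\sqrt n\|_2$. Since $\|\mu\|_2^2+\|\mathbf e_h-\mu\|_2^2\le3$, we obtain $\sigma_2^2\ge\min(1,D_h^2)/3$ for every $h$.

Any two distributions satisfy $\sum\sqrt{pq}\le1-\|p-q\|_2^2/8$. Choose $h$ to maximize $\sum_v\|A_{uv}(h,\cdot)-A_{uv}(1,\cdot)\|_2^2$. Then
$$(D_h+D_1)^2\ge\|\sqrt{J_h}-\sqrt{J_1}\|_2^2\ge2-2\exp\Big(-\frac{\kappa^2}{8r}\sum_{v\in V}w_{uv}\Big).$$
This proves (4).

Given a partition tree, delete the edge $uv$ in round $j$ if $X_u$ and $X_v$ are separated at a node of depth $j-1$. Before round $j$, a component with at least one edge has all its observed variables in a single node $S$ of that depth. Each nonzero term of its charge (1) corresponds to a link as in (4) that is split at $S$. Links whose centers $u$ have depths of equal parity in $G$ are disjoint. Therefore $\Phi_\Delta=\Omega(\operatorname{cut}_\Delta(w))$.

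By (3), $w_e$ stochastically dominates $c_2\min(1,\xi_e^a)$ for a small constant $c_2$. Lemma A.4 with $t=\lceil\log d\rceil$ and Theorem 3.1 complete the proof. ∎

*Proof of the upper bound in Theorem 4.1.* Put $\delta=(2d)^{-\Delta-1}$. Choose an integer $R=O(\Delta\log d)$ with $d^2(1-\kappa^2)^R\le\delta/2$, and let $M=\Delta R+1$.

**Step 1: many schedules.** Give each edge an independent uniform color $\chi(e)\in\{1,\dots,M\}$. Let $w_e^i=w_e$ if $\chi(e)=i$ and $A_e\ge\kappa$, and let $w_e^i=1$ otherwise.

For each $i$, these weights are independent. By (3), $\min(1,w^i_e)$ is stochastically dominated by $(M/c_1)^a\xi_e^a$. Apply Lemma A.4 with $t=M$. With probability at least $1-M2^{-M}=1-O(d^{-2})$, every $w^i$ has a schedule whose charges are at most
$$L=(M^2/c_1)^a\,\omega_\Delta(G).$$
Fix such transition matrices, colors and schedules.

**Step 2: the recursion.** A *piece at stage $j$* is a connected set $K\subseteq G$ together with a function
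$$f(h)=\prod_{u\in K}\varphi_u(h_u)\prod_{uv\text{ in }K}\tilde A_{uv}(h_u,h_v)$$
with nonnegative factors, subject to two conditions:

1. For each $u\in K$, in all but at most $jR$ of the schedules, the path from the top of $K$ to $u$ is intact after $j$ rounds.
2. $\tilde A_e=A_e$ whenever schedule $\chi(e)$ deletes $e$ later than round $j$.

The law of the hidden variables is a piece at stage zero. Since $M>\Delta R$ and every schedule deletes all edges, a piece at stage $\Delta$ is a single node.

For each piece we construct a random unnormalized SPN $\hat f$ of depth at most $\Delta-j$ such that
$$\mathbb E|\hat f(h)-f(h)|\le\epsilon_jf(h)\quad\text{for all }h.$$
At stage $\Delta$ a leaf suffices, and $\epsilon_\Delta=0$. Now let $j<\Delta$.

**Step 3: exact cuts.** Let $K_i$ be the component containing the top of $K$ after $j$ rounds of schedule $i$. Consider its charge in round $j+1$. If the term of a node $u\in K\cap K_i$ equals one, put $u$ in a set $U$. Otherwise, put in a set $F$ the child edges of $u$ that lie in $K$ and that schedule $i$ deletes in this round. These edges have color $i$ and satisfy $\tilde A_e=A_e\ge\kappa$. After doing this for all $i$,
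$$|U|+\sum_{e\in F}w_e\le ML.$$

Write $f$ as a sum of $r^{|U|}$ terms by fixing the values on $U$. In each term, the factors on edges from $U$ to its children become univariate. Absorb them into the $\varphi_v$, and delete these edges from both $K$ and $F$. We approximate each term $g$ separately.

**Step 4: random cuts.** For $e\in F$, let $B_e$ be the matrix whose rows all equal $A_e(1,\cdot)$. Independently for each such edge, replace $A_e$ by
$$B_e\ \text{ with probability }\kappa,\qquad\frac{A_e-\kappa B_e}{1-\kappa}\ge0\ \text{ otherwise.}$$
In the first case the factor is univariate, and we delete the edge.

Call the resulting function $g'$. Each random factor has mean $A_e$ and entrywise variance $\frac\kappa{1-\kappa}(A_e-B_e)^2\le w_e$. Hence
$$\mathbb Eg'(h)=g(h),\qquad\mathbb Eg'(h)^2\le e^{ML/\kappa^2}g(h)^2.$$

Call the outcome *bad* if some surviving downward path contains $R$ edges of $F$. Fix $h$ with $g(h)>0$, and reweight the outcomes by $g'(h)/g(h)$. Under this law the edges of $F$ are still deleted independently, each with probability $\kappa B_e(h_u,h_v)/A_e(h_u,h_v)\ge\kappa^2$. A union bound over paths gives
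$$\mathbb E[g'(h)\mathbf 1_{\rm bad}]\le\delta g(h)/2.$$

Average $m=\lceil4\delta^{-2}e^{ML/\kappa^2}\rceil$ independent copies of $g'$, replacing the bad ones by zero. At every $h$, this average has mean at most $g(h)$ and mean absolute error at most $\delta g(h)$.

**Step 5: the components are pieces.** In an outcome that is not bad, $g'$ is a product over the surviving components. Let $K'$ be one of them, with top $t'$, and let $u\in K'$.

Suppose $u\in K_i$. Then the path from $t'$ to $u$ lies in $K_i$. If schedule $i$ cuts this path in round $j+1$, the cut edge survived Step 3, so it is an edge of $F$ with color $i$. The path has fewer than $R$ edges of $F$, so this happens for fewer than $R$ indices $i$. Thus condition 1 holds at stage $j+1$.

Condition 2 also holds, because every modified edge $e$ is deleted in round $j+1$ of schedule $\chi(e)$.

**Step 6: error and size.** Approximate all these components recursively and independently. A product of at most $d$ such approximations has relative mean error at most $(1+\epsilon_{j+1})^d-1$. This is at most $2d\epsilon_{j+1}$ when $d\epsilon_{j+1}\le1$. We may therefore take $\epsilon_j=\delta+2d\epsilon_{j+1}$, which gives $\epsilon_j\le1/(2d)$ for all $j$.

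The sizes satisfy $s_j\le r^{ML}m(1+ds_{j+1})$ and $s_\Delta=0$. Hence
$$\log s_0=O\big(\Delta(ML+\Delta\log d)\big)\le(1+\omega_\Delta(G))\operatorname{polylog}d.$$

Summing the error over $h$ shows that some realization is within $\ell_1$ distance $1/(2d)$ of the hidden law. Normalizing it at most doubles this distance. Finally, pass each leaf distribution through $E_u$. This gives an SPN on the observed variables and does not increase the error. ∎

### A.4 Evaluating the exponents

*Proof of the upper bound in Theorem 4.2.* By Theorem 4.1 and a union bound over $\Delta$, it suffices to bound $\omega_\Delta$ for a path. Put
$$L=d^{\eta_\Delta(a)},\qquad\ell_j=\big\lceil L^{((1+a)^j-1)/a}\big\rceil.$$
Then $\ell_0=1$, $\ell_\Delta=d$, and $\ell_{j-1}\le\ell_j\le2L\ell_{j-1}^{1+a}$.

For $j=\Delta,\dots,1$ in turn, divide the edges of the original path into consecutive runs of length $\ell_{j-1}$. Delete the lightest edge of each full run, if it is still present. The last round deletes all remaining edges.

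With probability at least $1-\Delta d^{-2}$, for every $j$, all selected edges have $\xi_e\le3\log d/\ell_{j-1}$. Before the round indexed by $j$, each component has at most $2\ell_j$ edges. Its charge is therefore at most
$$\Big(\frac{2\ell_j}{\ell_{j-1}}+2\Big)\Big(\frac{3\log d}{\ell_{j-1}}\Big)^a\le8L(3\log d)^a.\qquad∎$$

*Proof of the lower bound in Theorem 4.2.* Since the entries may now be small, we first control the probabilities of rare states. For a positive probability vector $\nu$, put $\Psi(\nu)=\prod_h\nu_h^{-(r-1)}$, and let $\theta=(r-1)/r$.

One coordinate of $\nu A$ is at least $1/r$. Applying the arithmetic–geometric mean inequality to the other $r-1$ coordinates gives
$$\Psi(\nu A)\le\Psi(\nu)^\theta\,\zeta(A),\qquad\zeta(A)=r^{r-1}\prod_{l,h}A(l,h)^{-\theta}.\tag{5}$$
Because $\theta<1$ and the density is bounded, $\mathbb E\zeta(A)<\infty$. Fix an integer $g$ with $(r-1)\theta^g<1$.

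For each edge $uv$, where $u$ is the parent, take the link consisting of $X_u$, $X_v$, $H_v$, $H_u$ and the $g$ nearest ancestors of $H_u$ (all of them, if there are fewer). By bounded degree, each node lies in $O(1)$ of these links.

In the definition of the strength of this link, the law $\mu'$ of $H_u$ is a mixture of at most $r$ vectors $\nu=\nu_0A_1\cdots A_s$. Here either $\nu_0$ is the root distribution, or $s=g$ and $\nu_0$ is a row of a random CPT. In both cases $\mathbb E\Psi(\nu_0)^{\theta^s}=O(1)$. Iterating (5), and using independence and Jensen's inequality, gives $\mathbb E\Psi(\nu)=O(1)$. These vectors are independent of $A=A_{uv}$.

Each such mixture satisfies $\mu'\ge\nu/r$ for one of the vectors $\nu$. Let $h^*$ index a largest coordinate of this $\nu$. A matrix whose two rows are probability vectors $p,q\in\mathbb R^r$ has $\sigma_1\sigma_2\ge\|p-q\|_2/\sqrt r$ and $\sigma_1\le\sqrt2$. Therefore
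$$\sigma_2\big(E_u^\top\operatorname{diag}(\mu')AE_v\big)\ge\frac{\kappa^2}r\,\sigma_2(\operatorname{diag}(\nu)A)\ge\frac{\kappa^2}{r\sqrt{2r}}\max_h\nu_h\|A(h,\cdot)-A(h^*,\cdot)\|_2.$$

By Lemma A.2, if $c(\pi)\le x$, then for one of the vectors $\nu$, every row $h\ne h^*$ lies within $O(\sqrt x/\nu_h)$ of row $h^*$. Given $\nu$, this event has probability $O(x^{1/a}\Psi(\nu))$. Taking expectations and a union bound over the vectors $\nu$ gives
$$\Pr\big(c(\pi)^{-1/a}\ge t\big)=O(1/t).$$

With probability $1-O(1/d)$, all the variables $c(\pi)^{-1/a}$ are at most $d^2$. Truncated at $d^2$, each has mean $O(\log d)$. So with probability $1-O(1/\log d)$ their sum is at most $d\log^2d$. Lemma A.3 gives $\Phi_\Delta=\Omega(d^{\eta_\Delta(a)}/\log^{2a}d)$ for all $\Delta$, and Theorem 3.1 applies. ∎

*Proof of Corollary 4.3.* Let $b\le\log_2d$ be the height of $G$. Deleting $\lceil b/\Delta\rceil$ levels of edges per round, from the top down, gives $\omega_\Delta(G)\le2d^{1/\Delta}$.

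Conversely, call an edge light if $\xi_e<1/(8b)$. Each node has a light edge above it with probability at most $1/8$. So with probability at least $3/4$, the root lies in a subtree with at least $d/2$ nodes and no light edges.

A component with charge at most $L$ deletes at most $2L(8b)^a$ edges of this subtree in one round. Reducing the subtree to single nodes therefore requires $(1+2L(8b)^a)^\Delta\ge d/2$. Thus $\omega_\Delta(G)=\tilde\Theta(d^{1/\Delta})$, and Theorem 4.1 applies. ∎
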